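# TWO GUESSES SUFFICE FOR ESCAPING SADDLE POINTS BY COMPARISONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference feedback tells an optimizer which of two points is better, but not by how much. Zhang & Li (2024) stated that $\tilde O(n^{1.5}/\epsilon^{2.5})$ such comparisons suffice to find an $\epsilon$-second-order stationary point of a function $f\colon\mathbb R^n\to\mathbb R$ with Lipschitz gradient and Hessian. We give a short, self-contained proof of this query bound, using a different algorithm. Comparisons give access to the Hessian up to two unknown scalars. We guess both at random, run the ordinary power method, and move only if the objective does not increase. The same argument improves the bound to $\tilde O(n/\epsilon^{2.5})$.

## 1 INTRODUCTION

In learning from preferences, and in many black-box problems, one can rank two candidates without being able to score them. Rankings reveal the direction of the gradient, which is enough for descent. Leaving a saddle point also requires curvature information, and this is harder to extract.

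We access $f\colon\mathbb R^n\to\mathbb R$ through the *comparison oracle*

$$O_f^{\mathrm{Comp}}(\mathbf x,\mathbf y)=\begin{cases}1&\text{if }f(\mathbf x)\ge f(\mathbf y),\\-1&\text{if }f(\mathbf x)\le f(\mathbf y),\end{cases}$$

with ties broken arbitrarily. The function is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz, and *$\rho$-Hessian Lipschitz* if $\nabla^2f$ is $\rho$-Lipschitz. A point $\mathbf x$ is

- an *$\epsilon$-first-order stationary point ($\epsilon$-FOSP)* if $\|\nabla f(\mathbf x)\|\le\epsilon$;
- an *$\epsilon$-second-order stationary point ($\epsilon$-SOSP)* if, in addition, $\lambda_{\min}(\nabla^2f(\mathbf x))\ge-\sqrt{\rho\epsilon}$.

Our subject is Theorem 5 of Zhang & Li (2024), whose proof occupies most of that paper. For $f(\mathbf 0)-\inf f\le\Delta$, it asserts that an $\epsilon$-SOSP can be output with probability at least $2/3$ at an expected cost of

$$O\Big(\frac{\Delta L^2n^{3/2}}{\rho^{1/2}\epsilon^{5/2}}\log^3\frac{nL}{\sqrt{\rho\epsilon}}\Big)$$

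comparisons. The relevant range is $\epsilon\le L^2/\rho$, since otherwise every point satisfies the Hessian condition. We prove the following.

- Theorem 2 gives this guarantee with $n$ in place of $n^{3/2}$. Its query bound holds on every run.
- Corollary 1 finds an $\epsilon$-FOSP with $O(\Delta Ln\log(2n)/\epsilon^2)$ comparisons. This recovers their Theorem 4 and handles $\epsilon>L^2/\rho$.

The closest work is the original proof, which takes fourteen lemmas. It has separate curvature routines for small and large gradients. Each is a power iteration whose matrix changes at every step, and each needs its own induction. Wang et al. (2026) later stated that $\tilde O(n^2/\epsilon^{1.5})$ comparisons produce a list containing an $\epsilon$-SOSP. Their argument adds Hessian reconstruction, estimation of a norm ratio, and a trust-region method. Both works rely on estimating the direction of a Hessian-vector product, and Appendix B shows that comparisons do not determine this direction in general. Our proof avoids that step. Apart from gradient direction estimation, it consists of four short lemmas and one power iteration with a fixed matrix.

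**Techniques.** Fix a point with gradient norm $s>0$, gradient direction $\mathbf u$, and Hessian $H$. Let $P=I-\mathbf u\mathbf u^\top$. The derivative of $\nabla f/\|\nabla f\|$ at this point is $PH/s$, as in the classical formula for the shape operator of a level set. Finite differences of gradient directions therefore give products with $PH/s$. Since $H$ is symmetric, only two numbers are still missing:

$$s\qquad\text{and}\qquad\mathbf u^\top H\mathbf u.$$

The new step is to guess them. We need the first within a factor of two and the second within $O(\sqrt{\rho\epsilon})$, so random guesses succeed often enough. A wrong guess only wastes queries, because comparisons reject any uphill move. A small random displacement keeps $s$ away from zero, so small gradients need no separate routine.

The other ingredients are known, and we prove the versions we use. Testing a directional derivative by comparisons appears in Karabag et al. (2021) and Zhang & Li (2024). Our gradient estimator follows the orthogonal-complement construction of Scheinberg & Xiong (2026). Power iterations based on finite differences were used to find negative curvature by Xu et al. (2018), Allen-Zhu & Li (2018), and Zhang & Li (2021) with gradients, and by Lucchi et al. (2021) with function values. Random perturbation at saddles is standard (Jin et al., 2017). So are keeping the best trial point (Bergou et al., 2020) and stopping at a random time (Ghadimi & Lan, 2013).

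**Open questions.**

- What is the best dependence on $\epsilon$ among algorithms whose cost is nearly linear in $n$?
- Our finite differences compare very close points. Can they be replaced when close comparisons are unreliable?

**Notations.** Vectors are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $Q=\{\pm1/\sqrt n\}^n$, which is a set of unit vectors. We use the standard Taylor bounds below, the first of which needs only smoothness:

$$|f(\mathbf x+\mathbf h)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf h\rangle|\le\tfrac L2\|\mathbf h\|^2,\tag{1}$$

$$\|\nabla f(\mathbf x+\mathbf h)-\nabla f(\mathbf x)-\nabla^2f(\mathbf x)\mathbf h\|\le\tfrac\rho2\|\mathbf h\|^2,\tag{2}$$

$$f(\mathbf x+\mathbf h)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf h\rangle+\tfrac12\mathbf h^\top\nabla^2f(\mathbf x)\mathbf h+\tfrac\rho6\|\mathbf h\|^3.\tag{3}$$

## 2 GRADIENT DIRECTIONS BY COMPARISONS

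In any plane, bisection finds a unit vector almost orthogonal to the gradient. After $n-1$ mutually orthogonal such vectors have been found, the remaining direction is close to that of the gradient.

> **Algorithm 1:** `Direction`$(\mathbf x,\delta,\gamma)$
>
> 1. Set $\tau=\delta/(3\sqrt n)$ and $h=2\gamma\tau/L$. Say that a unit vector $\mathbf v$ *tests up* if $O_f^{\mathrm{Comp}}(\mathbf x+h\mathbf v,\mathbf x)=1$, and *tests down* otherwise.
> 2. For $i=1,\dots,n-1$:
>    - Choose orthonormal $\mathbf a,\mathbf b$ orthogonal to $\mathbf w_1,\dots,\mathbf w_{i-1}$. Negate $\mathbf a$ if it tests down.
>    - Put $\mathbf v(\varphi)=\mathbf a\cos\varphi+\mathbf b\sin\varphi$ and $(\varphi_0,\varphi_1)=(0,\pi)$.
>    - Repeat $\lceil\log_2(\pi/\tau)\rceil$ times: let $\varphi=(\varphi_0+\varphi_1)/2$; set $\varphi_0\leftarrow\varphi$ if $\mathbf v(\varphi)$ tests up, and $\varphi_1\leftarrow\varphi$ otherwise.
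>    - Set $\mathbf w_i=\mathbf v(\varphi_0)$.
> 3. Choose a unit vector $\mathbf u$ orthogonal to every $\mathbf w_i$. Negate it if it tests down, and return it.

**Theorem 1.** *Let $f$ be $L$-smooth, $0<\delta\le1$, and $\gamma>0$. Algorithm 1 always returns a unit vector $\mathbf u$ after $O(n\log(2n/\delta))$ comparisons. If $\|\nabla f(\mathbf x)\|\ge\gamma$, then*

$$\Big\|\mathbf u-\frac{\nabla f(\mathbf x)}{\|\nabla f(\mathbf x)\|}\Big\|\le\delta.$$

*Proof.* The query count is immediate. Let $\mathbf g=\nabla f(\mathbf x)/\|\nabla f(\mathbf x)\|$. By (1), $\langle\mathbf g,\mathbf v\rangle\ge-\tau$ if $\mathbf v$ tests up, and $\langle\mathbf g,\mathbf v\rangle\le\tau$ if it tests down. Each bisection thus starts with, and maintains,

$$\langle\mathbf g,\mathbf v(\varphi_0)\rangle\ge-\tau,\qquad\langle\mathbf g,\mathbf v(\varphi_1)\rangle\le\tau.$$

At the end these two vectors are within distance $\tau$, so $|\langle\mathbf g,\mathbf w_i\rangle|\le2\tau$. Since $\mathbf w_1,\dots,\mathbf w_{n-1},\mathbf u$ is an orthonormal basis,

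$$\langle\mathbf g,\mathbf u\rangle^2\ge1-4n\tau^2=1-4\delta^2/9>\tau^2.$$

Step 3 ensures $\langle\mathbf g,\mathbf u\rangle\ge-\tau$, so this inner product is positive. Hence $\|\mathbf u-\mathbf g\|^2=2-2\langle\mathbf g,\mathbf u\rangle\le2-2\langle\mathbf g,\mathbf u\rangle^2\le\delta^2$. □

## 3 SECOND-ORDER STATIONARY POINTS BY COMPARISONS

**Problem 1.** *Given the comparison oracle of an $L$-smooth, $\rho$-Hessian Lipschitz function $f$ with $f(\mathbf 0)-\inf f\le\Delta$, and an accuracy $0<\epsilon\le L^2/\rho$, output an $\epsilon$-SOSP.*

Replace $f$ by $\mathbf x\mapsto\sqrt{\rho/\epsilon^3}\,f(\sqrt{\epsilon/\rho}\,\mathbf x)$. A comparison for the new function costs one comparison for the old one. Its $1$-SOSPs, multiplied by $\sqrt{\epsilon/\rho}$, are the $\epsilon$-SOSPs of the old one. We may therefore work with $\rho=\epsilon=1$, and with smoothness constant and initial gap bound

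$$\kappa=\frac L{\sqrt{\rho\epsilon}}\ge1,\qquad D=\Delta\sqrt{\frac\rho{\epsilon^3}}.$$

The remaining algorithms and lemmas use these units. The following lemma, proved in Section 4, is all we need about curvature.

**Lemma 1.** *The randomized routine* `Curvature`$(\mathbf x)$ *(Algorithm 3) always returns a unit vector $\mathbf v$ after $O(n\kappa\log^2(2n\kappa))$ comparisons. If $\|\nabla f(\mathbf x)\|\le1$ and $\lambda_{\min}(\nabla^2f(\mathbf x))\le-1$, then*

$$\Pr\big[\mathbf v^\top\nabla^2f(\mathbf x)\mathbf v\le-\tfrac12\big]\ge p:=\frac1{192\kappa(J+1)},\qquad\text{where }J=\lceil\log_2(40n^2\kappa)\rceil.$$

> **Algorithm 2:** Descent by comparisons
>
> 1. Set $\mathbf x_0=\mathbf 0$ and $T=\lfloor36D/p\rfloor$. Draw $t^*$ uniformly from $\{0,\dots,T\}$.
> 2. For $t=0,\dots,t^*-1$:
>    - Compute $\mathbf g=$ `Direction`$(\mathbf x_t,\frac12,1)$ and $\mathbf v=$ `Curvature`$(\mathbf x_t)$.
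>    - With three comparisons, let $\mathbf x_{t+1}$ minimize $f$ over $\{\mathbf x_t,\ \mathbf x_t-\mathbf g/(2\kappa),\ \mathbf x_t+\mathbf v,\ \mathbf x_t-\mathbf v\}$.
> 3. Return $\mathbf x_{t^*}$.

**Theorem 2.** *Algorithm 2 solves Problem 1 with probability at least $2/3$. On every run, the number of comparisons is*

$$O\Big(\frac{\Delta L^2n}{\rho^{1/2}\epsilon^{5/2}}\log^3\frac{2nL}{\sqrt{\rho\epsilon}}\Big).$$

*Proof.* For the analysis, continue the iteration through $\mathbf x_{T+1}$, so that the sequence is independent of $t^*$. The values $f(\mathbf x_t)$ never increase. Condition on the history up to $\mathbf x_t$, and suppose that $\mathbf x_t$ is not a $1$-SOSP.

If $\|\nabla f(\mathbf x_t)\|>1$, Theorem 1 gives $\langle\nabla f(\mathbf x_t),\mathbf g\rangle\ge1/2$. By (1),

$$f(\mathbf x_t)-f(\mathbf x_{t+1})\ge\frac1{4\kappa}-\frac1{8\kappa}=\frac1{8\kappa}.\tag{4}$$

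Otherwise Lemma 1 applies. When it succeeds, averaging (3) over $\mathbf h=\pm\mathbf v$ gives

$$f(\mathbf x_t)-f(\mathbf x_{t+1})\ge\frac14-\frac16=\frac1{12}.$$

In both cases the conditional expected decrease is at least $p/12$. The total decrease is at most $D$, so

$$\Pr[\mathbf x_{t^*}\text{ is not a $1$-SOSP}]=\frac1{T+1}\sum_{t=0}^T\Pr[\mathbf x_t\text{ is not a $1$-SOSP}]\le\frac{12D}{p(T+1)}<\frac13.\tag{5}$$

The algorithm runs at most $T=O(D\kappa\log(2n\kappa))$ iterations, each costing $O(n\kappa\log^2(2n\kappa))$ comparisons. Finally, $D\kappa^2=\Delta L^2/(\rho^{1/2}\epsilon^{5/2})$. □

**Corollary 1.** *Let $f$ be $L$-smooth with $f(\mathbf 0)-\inf f\le\Delta$, and let $\epsilon>0$. An $\epsilon$-FOSP can be output with probability at least $2/3$ using $O(\Delta Ln\log(2n)/\epsilon^2)$ comparisons.*

*Proof.* Rescale as above with the number $L^2/\epsilon$ in place of $\rho$, so that $\kappa=1$ and $D=\Delta L/\epsilon^2$. Omit $\mathbf v$ from Algorithm 2 and take $T=\lfloor24D\rfloor$. Inequality (4) uses only smoothness, so (5) holds for FOSPs with $1/8$ in place of $p/12$. Each iteration costs $O(n\log(2n))$ comparisons. □

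## 4 NEGATIVE CURVATURE BY COMPARISONS

Throughout this section, set

$$\sigma=\frac1{16n},\quad\gamma=\frac1{20n^2},\quad\beta=\frac1{50n\kappa},\quad m=\Big\lceil48\kappa\ln\frac1\beta\Big\rceil,\quad r=\frac{\beta\gamma}{56\kappa^2m}.$$

Here $\sigma$ is the size of the random displacement, and $\gamma$ is the gradient norm it should secure. The power method takes $m$ steps with total error tolerance $\beta$. The finite-difference radius is $r$.

### 4.1 Projected Hessian-vector products

Abbreviate $N(\mathbf x)=$ `Direction`$(\mathbf x,r^2,\gamma/2)$. At a base point $\mathbf z$, compute $\mathbf u=N(\mathbf z)$ once, and put $P=I-\mathbf u\mathbf u^\top$. Define $M(\mathbf 0)=\mathbf 0$ and

$$M(\mathbf y)=\frac{\|\mathbf y\|}r\,P\,N\Big(\mathbf z+r\frac{\mathbf y}{\|\mathbf y\|}\Big)\qquad(\mathbf y\ne\mathbf 0).\tag{6}$$

**Lemma 2.** *Let $H=\nabla^2f(\mathbf z)$ and $s=\|\nabla f(\mathbf z)\|$. If $\gamma\le s\le2\kappa$, then for every $\mathbf y$,*

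$$\|sM(\mathbf y)-PH\mathbf y\|\le\frac\beta{4m}\|\mathbf y\|.$$

*Proof.* We may assume $\|\mathbf y\|=1$. Let $s'=\|\nabla f(\mathbf z+r\mathbf y)\|$. Then $|s'-s|\le\kappa r\le\gamma/2$, so $\gamma/2\le s/2\le s'\le3\kappa$. Theorem 1 at both points and (2) give

$$\|s'N(\mathbf z+r\mathbf y)-s\mathbf u-rH\mathbf y\|\le(s'+s+\tfrac12)r^2\le6\kappa r^2.$$

Apply $P$, which annihilates $\mathbf u$, and multiply by $s/(s'r)\le2/r$. This yields

$$\|sM(\mathbf y)-(s/s')PH\mathbf y\|\le12\kappa r.$$

Moreover, $|s/s'-1|\,\|PH\mathbf y\|\le2\kappa^2r/\gamma$. The two errors add up to at most $14\kappa^2r/\gamma=\beta/(4m)$. □

### 4.2 Guessing the two missing scalars

In the next algorithm, $\alpha$ is the guess for $s$, and $c$ is the guess for $(\alpha/s)\,\mathbf u^\top H\mathbf u$. All draws are uniform and independent.

> **Algorithm 3:** `Curvature`$(\mathbf x)$
>
> 1. Draw $\boldsymbol\xi\in Q$. Set $\mathbf z=\mathbf x+\sigma\boldsymbol\xi$ and $\mathbf u=N(\mathbf z)$, and define $M$ by (6).
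> 2. Draw $\alpha\in\{\gamma,2\gamma,4\gamma,\dots,2^J\gamma\}$.
> 3. Draw $c\in[-3\kappa,3\kappa]$ and set $\mathbf b=\alpha M(\mathbf u)+c\mathbf u$.
> 4. Draw $\mathbf y_0\in Q$. For $k=0,\dots,m-1$, set
> $$\mathbf y_{k+1}=\mathbf y_k-\frac{\alpha M(\mathbf y_k)+\langle\mathbf b,\mathbf y_k\rangle\mathbf u}{3\kappa}.$$
> 5. Return $\mathbf v=\mathbf y_m/\|\mathbf y_m\|$, or $\mathbf y_0$ if $\mathbf y_m=\mathbf 0$.

The analysis uses two elementary facts proved in Appendix A: one on random signs (Lemma 3) and one on the power method (Lemma 4).

*Proof of Lemma 1.* There are $m+2$ calls to $N$. Each costs $O(n\log(2n\kappa))$ comparisons, because $1/r$ is bounded by a polynomial in $n\kappa$. This gives the query bound.

Write $H=\nabla^2f(\mathbf z)$ and $s=\|\nabla f(\mathbf z)\|$. Then $s\le1+\kappa\sigma\le2\kappa$ and $\|H-\nabla^2f(\mathbf x)\|\le1/16$. We consider the four draws in order, each conditioned on a successful outcome of the earlier ones.

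*The displacement.* Let $\mathbf e$ be a unit eigenvector for the least eigenvalue of $\nabla^2f(\mathbf x)$. By (2),

$$s\ge|\langle\nabla f(\mathbf z),\mathbf e\rangle|\ge\big|\langle\nabla f(\mathbf x),\mathbf e\rangle+\langle\sigma\nabla^2f(\mathbf x)\mathbf e,\boldsymbol\xi\rangle\big|-\sigma^2/2.$$

Since $\|\nabla^2f(\mathbf x)\mathbf e\|\ge1$, Lemma 3 gives $s\ge\sigma/n-\sigma^2/2\ge\gamma$ with probability at least $1/2$.

*The first guess.* Now $\gamma\le s\le2\kappa\le2^J\gamma$. Hence $\theta:=\alpha/s$ lies in $[1,2)$ with probability $1/(J+1)$.

*The second guess.* Since $|\theta\,\mathbf u^\top H\mathbf u|\le2\kappa$, the number $d:=c-\theta\,\mathbf u^\top H\mathbf u$ lies in $[0,1/8]$ with probability $1/(48\kappa)$. The symmetric matrix $B=\theta H+d\,\mathbf u\mathbf u^\top$ then satisfies

$$B\succeq\theta H,\qquad\|B\|\le3\kappa,\qquad\lambda_{\min}(B)\le-\tfrac{15}{16}\theta+\tfrac18<0.\tag{7}$$

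*The starting vector.* The matrix $B$ is fixed before $\mathbf y_0$ is drawn. Let $\mathbf e'$ be a unit eigenvector for its least eigenvalue. By Lemma 3, $|\langle\mathbf e',\mathbf y_0\rangle|\ge1/n$ with probability at least $1/2$.

All four events hold with probability at least $p$. Assume that they do. The identities $H\mathbf y=PH\mathbf y+\langle H\mathbf u,\mathbf y\rangle\mathbf u$ and $H\mathbf u=PH\mathbf u+(\mathbf u^\top H\mathbf u)\mathbf u$ give

$$B\mathbf y=\theta PH\mathbf y+\langle\theta PH\mathbf u+c\mathbf u,\mathbf y\rangle\mathbf u.$$

Recall that $\alpha=\theta s$. Applying Lemma 2 to $\mathbf y$ and to $\mathbf u$, we obtain

$$\|\alpha M(\mathbf y)+\langle\mathbf b,\mathbf y\rangle\mathbf u-B\mathbf y\|\le2\theta\cdot\frac\beta{4m}\|\mathbf y\|\le\frac\beta m\|\mathbf y\|.$$

Step 4 is therefore the power method for $I-B/(3\kappa)$, with errors small enough for Lemma 4. That lemma and (7) give

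$$\theta\,\mathbf v^\top H\mathbf v\le\mathbf v^\top B\mathbf v\le\lambda_{\min}(B)+\tfrac14\le-\tfrac{15}{16}\theta+\tfrac38\le-\tfrac9{16}\theta.$$

Thus $\mathbf v^\top\nabla^2f(\mathbf x)\mathbf v\le-\frac9{16}+\frac1{16}=-\frac12$. □

## A AUXILIARY LEMMAS

### A.1 A fact for random signs

**Lemma 3.** *For $a\in\mathbb R$, $\mathbf w\in\mathbb R^n$, and $\boldsymbol\xi$ uniform in $Q$,*

$$\Pr\big[|a+\langle\mathbf w,\boldsymbol\xi\rangle|\ge\|\mathbf w\|/n\big]\ge\tfrac12.$$

*Proof.* Choose $i$ with $|w_i|\ge\|\mathbf w\|/\sqrt n$, and pair the points of $Q$ that differ only in coordinate $i$. Within each pair, the values of $a+\langle\mathbf w,\boldsymbol\xi\rangle$ differ by at least $2\|\mathbf w\|/n$. One of them therefore has absolute value at least $\|\mathbf w\|/n$. □

### A.2 The power method with small errors

A crude form of the stability of the power method is enough here. See Hardt & Price (2014) for a general treatment.

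**Lemma 4.** *Let $\beta$ and $m$ be as in Section 4. Let $B$ be symmetric with $\|B\|\le3\kappa$, least eigenvalue $\lambda\le0$, and corresponding unit eigenvector $\mathbf e$. Put $K=I-B/(3\kappa)$. Suppose that $\|\mathbf y_0\|=1$, $|\langle\mathbf e,\mathbf y_0\rangle|\ge1/n$, and*

$$\|\mathbf y_{k+1}-K\mathbf y_k\|\le\frac\beta m\|\mathbf y_k\|\qquad(0\le k<m).$$

*Then $\mathbf y_m\ne\mathbf 0$, and $\mathbf v=\mathbf y_m/\|\mathbf y_m\|$ satisfies $\mathbf v^\top B\mathbf v\le\lambda+\frac14$.*

*Proof.* The matrix $K$ is positive semidefinite, with norm $\Lambda=1-\lambda/(3\kappa)\in[1,2]$. For $k\le m$ we have $\|\mathbf y_k\|\le(\Lambda+\beta/m)^k\le\exp(\beta)\Lambda^k\le2\Lambda^k$. Hence

$$\|\mathbf y_m-K^m\mathbf y_0\|\le\sum_{k<m}\Lambda^{m-1-k}\,\frac\beta m\|\mathbf y_k\|\le2\beta\Lambda^m.$$

Taking the component along $\mathbf e$ gives $\|\mathbf y_m\|\ge(1/n-2\beta)\Lambda^m\ge\Lambda^m/(2n)$.

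Let $\Pi$ be the orthogonal projection onto the eigenspaces of $B$ with eigenvalues above $\lambda+1/8$. On its range, $K$ has norm at most $\Lambda-\frac1{24\kappa}\le\Lambda(1-\frac1{48\kappa})$. The choice of $m$ gives $\|\Pi K^m\mathbf y_0\|\le\beta\Lambda^m$, and so $\|\Pi\mathbf y_m\|\le3\beta\Lambda^m$. Therefore $\|\Pi\mathbf v\|\le6n\beta$. Every eigenvalue of $B$ is at most $\lambda+6\kappa$, so

$$\mathbf v^\top B\mathbf v\le\lambda+\tfrac18+6\kappa(6n\beta)^2\le\lambda+\tfrac14.\qquad\square$$

## B WHAT COMPARISONS CANNOT DETERMINE

This appendix is not used in the proofs above. It explains why $\mathbf u^\top H\mathbf u$ is guessed and not estimated.

Comparisons are unchanged by a strictly increasing transformation of the objective (see, e.g., Scheinberg & Xiong, 2026). In particular,

$$f(\mathbf x)=\sin x_1+\cos x_2-1\qquad\text{and}\qquad F=\exp(f)$$

have the same oracle. Both are smooth and periodic, so they admit common constants $L,\rho,\Delta$. Take $\epsilon=1/\rho$. At the origin, both gradients equal $(1,0)$, while

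$$\nabla^2f(\mathbf 0)=\operatorname{diag}(0,-1),\qquad\nabla^2F(\mathbf 0)=\operatorname{diag}(1,-1).$$

Both Hessians have least eigenvalue $-\sqrt{\rho\epsilon}$, and $\mathbf y=(1,1)/\sqrt2$ has overlap $1/\sqrt2$ with each unit eigenvector. The two Hessian-vector products have directions $(0,-1)$ and $(1,-1)/\sqrt2$, which are more than $2/3$ apart. No comparison algorithm can therefore estimate this direction to accuracy $1/3$, with probability above $1/2$, for both functions.

Consequently, Lemma 14 of Zhang & Li (2024) and the Hessian-vector guarantee in Section 3 of Wang et al. (2026) cannot hold as stated. Theorem 2 shows that the query bound of Zhang & Li is nevertheless true.
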